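# The Resolution Limit of Non-convex Sparse Regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far beyond the Rayleigh limit a penalty $\sum_\lambda\phi(|x_\lambda|)$ recovers sparse sequences on $\mathbb Z^d$ from the low-frequency part of their Fourier transform. Let $\phi$ be continuous, concave and unbounded above, with $\phi(0)=0$. Consider the largest super-resolution factor at which all sequences with at most $S\ge2$ non-zero entries are recovered. We show that its logarithm is comparable to $\kappa(\phi)/S$, up to an additive constant, where $\kappa(\phi)$ is given by an explicit integral and all constants are absolute. For the $\ell^p$ penalty the logarithm is asymptotic to $\tau_S/p$ as $pS\to0$, with $\tau_S=\sum_{l\ge S}\frac1l\log\frac{l+1}{l-1}$. For fixed $S$ and $d$, the same threshold holds off the grid for spikes at mutual distance at least one. Finally, Tikhonov regularisation converges linearly for all sparse solutions of all convolution equations with non-zero summable kernel if and only if $\sum_n\sqrt{\phi(e^{-n^2})}=\infty$. All results concern global minimisers.

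**MSC:** 65J20, 47A52, 94A12, 42A65.

**Keywords:** Tikhonov regularisation, sparsity, super-resolution, non-convex penalties.

## 1 Introduction

Sparse solutions of an operator equation $Ax=y$ can be approximated by minimising

$$\mathcal T_\alpha(x,y)=\|Ax-y\|^2+\alpha\mathcal R(x),\qquad \mathcal R(x)=\sum_\lambda\phi(|x_\lambda|).$$

Grasmair [10] showed that an infinite slope of $\phi$ at zero gives a linear convergence rate without any source condition. His theorem assumes, however, that the sparse sequence $x^\dagger$ one is looking for is the unique $\mathcal R$-minimising solution of the equation. If $A$ has a kernel, this assumption decides whether the method finds $x^\dagger$ at all, and it is here that different non-convex penalties behave differently.

We study this question for the basic operator with a large kernel, the ideal low-pass filter. For this operator, $\ell^1$ minimisation recovers spikes that are separated by a few Rayleigh lengths [2], but it fails in general for closer spikes of different signs. Donoho [6] and Demanet and Nguyen [5] showed that sparsity nevertheless determines such signals, and they quantified the amplification of noise. Their upper bounds rely on an exact sparsity constraint. Concave penalties lie between these two approaches and have long been used to improve resolution in practice [3, 9].

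In this paper we find the resolution that each concave penalty achieves. The logarithm of the attainable super-resolution factor is determined up to absolute constants for every continuous, unbounded concave penalty. For $\ell^p$ penalties it is determined asymptotically exactly. We also identify the growth at zero beyond which the uniqueness assumption of [10] holds automatically for every non-zero summable convolution kernel.

## 2 Overview of the Results

Let $\ell^2=\ell^2(\mathbb Z^d)$ be the space of real sequences, and put $\hat x(\xi)=\sum_\lambda x_\lambda e^{-\mathrm i\langle\lambda,\xi\rangle}$ and $Q_t=[-t,t]^d$. For $0<\theta\le\pi$ define

$$A_\theta\colon\ell^2\to L^2(Q_\theta),\qquad A_\theta x=\hat x|_{Q_\theta}.$$

The number $\pi/\theta$ of grid points per Rayleigh length is the *super-resolution factor*. Throughout the paper we assume the following condition.

**P1** The function $\phi\colon[0,\infty)\to[0,\infty)$ is continuous and concave, $\phi(0)=0$, and $\lim_{t\to\infty}\phi(t)=\infty$.

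Then $\phi$ is an increasing bijection, $\phi$ is subadditive, and $\phi(t)/t$ is non-increasing. In particular, $\mathcal R(x)<\infty$ implies $x\in\ell^1$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. They never depend on $\phi$, $S$, $\theta$ or $d$.

We say that $\phi$ *resolves $S$ spikes at bandwidth $\theta$* if every $x^\dagger$ with at most $S$ non-zero entries is the unique $\mathcal R$-minimising solution of $A_\theta x=A_\theta x^\dagger$. No condition is placed on positions, signs or amplitudes. This property is preserved when $\theta$ increases. For $S\ge2$ we define the *resolution limit*

$$\operatorname{SRF}_S(\phi):=\sup\{\pi/\theta:\ \phi\text{ resolves }S\text{ spikes at bandwidth }\theta\}\in[1,\infty].$$

It is governed by two quantities. The first is

$$\kappa(\phi):=\inf_{a>0}\frac{J(a)^2}{\phi(a)},\qquad J(a):=\int_0^\infty\sqrt{\phi(ae^{-r^2})}\,dr .$$

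For the second, put $q_n:=1/(n(n-1))$, so that $\sum_{n\ge l}q_n=1/(l-1)$, and define

$$E_S(\phi):=\inf\Big\{\sum_{n\ge S}q_nW_n:\ a>0,\ W_n\ge0,\ \sum_{n\ge S}\phi(ae^{-W_n})\le S\phi(a)\Big\}.\tag{1}$$

Our first result (Theorem 4.3) is that P1 alone implies

$$c\,\frac{\kappa(\phi)}S-1\ \le\ \log\operatorname{SRF}_S(\phi)\ \le\ E_S(\phi)+C\ \le\ 50\,\frac{\kappa(\phi)}S+C.\tag{2}$$

A more precise estimate holds for penalties of power type.

**P2** There exists $p\in(0,1]$ such that $\phi(t)/t^p$ is non-decreasing.

Under this condition, with $B:=\lceil2+1/(pS)\rceil$, we prove in Theorem 5.3 that

$$\big|\log\operatorname{SRF}_S(\phi)-E_S(\phi)\big|\le C\sqrt{E_S(\phi)\log B}+C\log B.\tag{3}$$

For $\ell^p$ penalties, Theorem 5.4 extends this to spikes at arbitrary real positions with mutual distance at least one, at the price of an additional error $Cd\log(SB)$.

The resolution limit is infinite exactly if $\kappa(\phi)=\infty$. By concavity, the finiteness of $J(a)$ does not depend on $a$. Thus $\kappa(\phi)=\infty$ is equivalent to the following condition.

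**P3** We have $\sum_{n\ge1}\sqrt{\phi(e^{-n^2})}=\infty$.

Theorem 6.2 shows that P3 is necessary and sufficient for linear convergence to every sparse solution of every convolution equation with non-zero summable kernel.

We now compare these results with earlier work. The regularisation theory for separable non-convex penalties is due to Bredies and Lorenz [1] and Grasmair [10]. For injective operators, linear rates are also available with the $\ell^1$ penalty [7]. The reduction of exact recovery to a property of the kernel is taken from Gribonval and Nielsen [11]. Foucart and Lai [8] give sufficient conditions for $\ell^p$ recovery in terms of restricted singular values. Together with the estimates of [5], their argument indicates that an exponent of order $1/(S\log(\pi/\theta))$ suffices for small $\theta$. It gives neither necessity nor the exact constant, and it does not cover general $\phi$. To our knowledge, (2), (3) and the criterion P3 are new.

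The tools in Section 3 belong to the theory of quasi-analytic functions. Proposition 3.2 is modelled on Beurling's uniqueness theorem (see [12, Ch. VII]). A summability condition of the same form appears in Sibilev's theorem on Wolff–Denjoy series [15], and related results for almost periodic functions go back to Levin (see [13]). We prove the quantitative statement that we need. Producing a spectral gap from the residues of the reciprocal of an entire function, as in Section 4, is also a classical device (see [4]). The point of our construction is the control of every individual residue.

**Example 2.1 ($\ell^p$ Regularisation).** Let $\phi(t)=t^p$ with $0<p\le1$. Then $\kappa(\phi)=\pi/(2p)$. To compute (1), put $z_n=e^{-pW_n}$ and $z_n^0=q_n/q_S\le1$. We have $\sum_{n\ge S}z_n^0=S$, and

$$q_n\log(1/z_n)\ge q_n\log(1/z^0_n)+q_S(z_n^0-z_n).$$

Hence $z^0$ is optimal. Summation by parts gives

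$$E_S(\phi)=\frac{\tau_S}p,\qquad \tau_S:=\sum_{l\ge S}\frac1l\log\frac{l+1}{l-1}\in\Big[\frac2S,\frac2{S-1}\Big].$$

For instance, $\tau_2\approx1.353$ and $\tau_3\approx0.804$. Since $B\le3+\tau_S/p$, estimate (3) yields

$$\operatorname{SRF}_S(t^p)=\exp\Big((1+o(1))\frac{\tau_S}p\Big)\qquad\text{as }pS\to0,$$

uniformly in $S$ and $d$. ■

**Example 2.2 (Finite Slope).** Assume that $\phi'(0+)<\infty$, as for $\phi(t)=\log(1+t/\varepsilon)$. For $t\le1$ we have $t\le\phi(at)/\phi(a)\le t\,a\phi'(0+)/\phi(a)$. Letting $a\to0$ gives $\kappa(\phi)=\pi/2$. Thus, if arbitrarily small amplitudes are admitted, the resolution limit is bounded by an absolute constant. ■

**Example 2.3 (Logarithmic Growth).** Assume that, near zero,

$$\phi(t)=\big(\log\tfrac1t\big)^{-\beta}\big(\log\log\tfrac1t\big)^{-\gamma}\qquad\text{with }\beta>0,\ \gamma\in\mathbb R.$$

Then P3 holds if and only if $\beta<1$, or $\beta=1$ and $\gamma\le2$. ■

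## 3 Series with a Spectral Gap

In this section we consider series

$$f(\xi)=\sum_{j\ge1}c_je^{\mathrm i\langle\lambda_j,\xi\rangle},\qquad \sum_j|c_j|<\infty,\qquad f\not\equiv0,\qquad f=0\text{ on }Q_\theta,\tag{4}$$

with $c_j\in\mathbb C$ and $\lambda_j\in\mathbb R^d$. We write

$$\sigma_n:=\sum_{j>n}|c_j|,\qquad m(t):=\sup_{Q_t}|f|.$$

All $\sigma_n$ are positive, because a finite sum is real analytic.

We use Turán's lemma in the following form (see [14]). There is an absolute constant $C_0\ge1$ such that every sum $g$ of at most $n$ exponentials with real frequencies satisfies $\sup_{[-R,R]}|g|\le(C_0R)^{n-1}\sup_{[-1,1]}|g|$ for all $R\ge1$. Applying this on lines through the origin to the $n$-th partial sum $P_n$ of (4), we obtain

$$\sup_{Q_{Rt}}|P_n|\le(C_0R)^{n-1}\sup_{Q_t}|P_n|,\qquad m(Rt)\le(C_0R)^{n-1}\big(m(t)+\sigma_n\big)+\sigma_n.\tag{5}$$

For $R$ close to one a different estimate is needed.

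**Lemma 3.1.** *Let $g$ be a sum of at most $N$ exponentials with real frequencies, and let $s\ge1$. Assume that $|g|\le1$ on $\mathbb R$ and $|g|\le e^{-s}$ on $[0,1]$. Then*

$$|g(u)|\le16N^2e^{-s/2}\qquad\text{whenever }|u|\le s/(32N).$$

*Proof.* Write $g(u)=\sum_jb_je^{\mathrm i\omega_ju}$. Its Laplace transform is $\rho(z)=\sum_jb_j/(z-\mathrm i\omega_j)$, and the assumptions give $|\rho(z)|\le2e^{-s}$ for $\operatorname{Re}z\ge s$. The function

$$\rho(z)\prod_j\frac{z-\mathrm i\omega_j}{z-\mathrm i\omega_j-2s}$$

is holomorphic for $\operatorname{Re}z\le s$, vanishes at infinity, and has modulus $|\rho|$ on the line $\operatorname{Re}z=s$. By the maximum principle it is bounded by $2e^{-s}$ in this half-plane. Therefore

$$|\rho(z)|\le2e^{-s}\Big(1+\frac{2s}{8N}\Big)^N\le2e^{-3s/4}$$

at every point $z$ whose distance from the poles is at least $8N$.

Let $\Gamma$ be the boundary of the union of the discs of radius $8N$ about the points $\mathrm i\omega_j$. Its length is at most $16\pi N^2$, and $|e^{zu}|\le e^{s/4}$ on $\Gamma$. The assertion follows from $g(u)=\frac1{2\pi\mathrm i}\int_\Gamma\rho(z)e^{zu}\,dz$. □

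**Proposition 3.2 (Decay of the Tails).** *Let $f$ be as in (4), and assume that $m(T)\ge\|f\|_\infty/2$. Then*

$$\sum_{j\ge0}2^{-j}\log^+\frac{\|f\|_\infty}{\sigma_{2^j}}\le C\Big(1+\log\frac T\theta\Big).$$

*Proof.* We may assume that $\|f\|_\infty=1$. For $k\ge0$ define

$$t_k:=\max\{t:m(t)\le e^{-4^k}\},\qquad N_k:=\min\{n\ge1:\sigma_n\le e^{-4^k}\}.$$

Then $T\ge t_0\ge t_1\ge\dots\ge\theta$. Choose an absolute $k_0\ge1$ such that $33s^4e^{-s/2}\le e^{-s/4}$ for $s\ge4^{k_0}$. Let $k\ge k_0$, put $s=4^k$ and $N=N_k$, and suppose that $N\le s^2$.

For $v\in Q_{t_k}$, Lemma 3.1 applies to $g(u)=P_N((1-u)v)/2$. It yields

$$m\Big(\Big(1+\frac s{32N}\Big)t_k\Big)\le33N^2e^{-s/2}\le e^{-s/4}.$$

Moreover, if $R:=e^{s/(2N)}/C_0\ge1$, then (5) gives $m(Rt_k)\le3e^{-s/2}\le e^{-s/4}$. Consequently

$$\log\frac{t_{k-1}}{t_k}\ge\max\Big\{\log\Big(1+\frac s{32N}\Big),\ \frac s{2N}-\log C_0\Big\}\ge c\,\frac{4^k}{N_k}.$$

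The indices with $k<k_0$ or $N_k>16^k$ contribute at most a constant to $\sum_k4^k/N_k$. Hence

$$\sum_{k\ge0}\frac{4^k}{N_k}\le C\Big(1+\log\frac T\theta\Big).$$

Now let $w_j=\log^+(1/\sigma_{2^j})$. We have $w_j\le1+4\sum_{k:\,4^k\le w_j}4^k$, and $4^k\le w_j$ implies $N_k\le2^j$. Exchanging the order of summation gives $\sum_j2^{-j}w_j\le2+8\sum_k4^k/N_k$. □

**Proposition 3.3 (Lower Bound for the Penalty).** *Let $f$ be as in (4) with distinct frequencies. Let $a=\max_j|c_j|$, and assume that $m(T)\ge\|f\|_\infty/2$. Then*

$$J(a)^2\le C\Big(1+\log\frac T\theta\Big)\sum_j\phi(|c_j|).$$

*Proof.* Order the coefficients by decreasing modulus, and assume that $\varrho:=\sum_j\phi(|c_j|)$ is finite. Each $c_j$ is the mean value of $fe^{-\mathrm i\langle\lambda_j,\cdot\rangle}$, so $a\le\|f\|_\infty$. For $j\ge0$ define $b_j$ by

$$\phi(b_j)=\phi(|c_{2^j}|)+4^{-j}\varrho.$$

Then $b_0\ge a$, the sequence $b_j$ decreases to zero, and $\sum_j2^j\phi(b_j)\le4\varrho$. Since $\phi(t)/t$ is non-increasing,

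$$\sigma_{2^j}\le\frac{b_j}{\phi(b_j)}\,\varrho\le4^jb_j.$$

Put $s_j=\log^+(a/b_j)$. Then $s_j\le\log^+(\|f\|_\infty/\sigma_{2^j})+j\log4$, and Proposition 3.2 gives $\sum_j2^{-j}s_j\le C(1+\log(T/\theta))$.

We have $s_0=0$ and $s_j\to\infty$, and $ae^{-r^2}\le b_j$ for $r^2\ge s_j$. Thus

$$J(a)\le\sum_j\sqrt{\phi(b_j)\,s_{j+1}}\le\Big(\sum_j2^j\phi(b_j)\Big)^{1/2}\Big(\sum_j2^{-j}s_{j+1}\Big)^{1/2},$$

which is the required estimate. □

## 4 The Resolution Limit

For the upper bound in (2) we construct elements of the kernel of $A_\theta$ with $S$ large entries and a prescribed decay of all the others.

**Proposition 4.1 (Construction of Kernel Elements).** *Let $S\ge2$ and $0\le W_S\le W_{S+1}\le\dots$, and assume that*

$$\log\frac\pi\theta\ge\sum_{n\ge S}q_nW_n+C.$$

*Then there is a real sequence $h\in\ell^1(\mathbb Z)$, supported on distinct integers $\lambda_0,\lambda_1,\dots$, such that $\hat h=0$ on $[-\theta,\theta]$ and*

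$$|h_{\lambda_n}|\ge1\quad\text{for }n<S,\qquad |h_{\lambda_n}|<e^{-W_n}\quad\text{for }n\ge S.$$

*Proof.* Put $V_n=0$ for $n<S$ and $V_n=W_n+2S+4\log(2n)$ for $n\ge S$. Define

$$\gamma_n:=\sum_{l=2}^n\frac{V_l-V_{l-1}}{l-1}.$$

This sequence is non-decreasing and vanishes for $n<S$. Moreover,

$$\sum_{j=1}^{n-1}(\gamma_n-\gamma_j)=V_n,\qquad \gamma_\infty:=\lim_n\gamma_n=\sum_{n\ge S}q_nV_n\le\sum_{n\ge S}q_nW_n+C.\tag{6}$$

For $n\ge1$ let $z_n=\lceil2ne^{\gamma_n}\rceil$ and $\lambda_n=(-1)^nz_n$, and let $\lambda_0=0$. The integers $z_n$ are strictly increasing. The polynomials

$$\Pi_N(z)=z\prod_{j=1}^N(1-z/\lambda_j)$$

converge to an entire function $\Pi$ with simple zeros $\lambda_n$, because $\sum_j1/\lambda_j$ and $\sum_j1/\lambda_j^2$ converge. We have

$$\frac1{\Pi_N(z)}=\sum_{n=0}^N\frac{r_n^N}{z-\lambda_n},\qquad r_0^N=1,\qquad r_n^N=-\prod_{1\le j\le N,\ j\ne n}\Big(1-\frac{\lambda_n}{\lambda_j}\Big)^{-1}.\tag{7}$$

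Let $r_n=\lim_Nr_n^N$, and define $h_{\lambda_n}=4^Sr_n$.

*The large entries.* Let $1\le n<S$. Then $z_j=2j$ for $j\le n$, and hence

$$\prod_{j<n}|1-\lambda_n/\lambda_j|\le\prod_{j<n}(1+n/j)\le4^n.$$

The factor with $j=n+1$ is at most $2$. The remaining factors form pairs $(1-z_n/z_j)(1+z_n/z_{j+1})\le1$. Thus $|r_n|\ge4^{-S}$, and this also holds for $n=0$.

*The small entries.* Let $N\ge n\ge S$, and put $g_j=(z_j+z_n)/|z_j-z_n|\ge1$. Then

$$|1-\lambda_n/\lambda_j|^2=g_j^{\pm1}\,|1-z_n^2/z_j^2|,$$

where the exponent is $+1$ exactly if $j-n$ is odd. The numbers $g_j$ decrease as $j$ moves away from $n$ in either direction. Therefore the product of the factors $g_j^{\pm1}$ on each side of $n$ is at least one. Since $0<1-z_n^2/z_j^2<1$ for $j>N$, it follows that

$$|r_n^N|^{-2}\ge\prod_{j<n}\Big(\frac{z_n^2}{z_j^2}-1\Big)\prod_{j>n}\Big(1-\frac{z_n^2}{z_j^2}\Big).$$

For $j<n$ we have $z_n/z_j\ge e^{\gamma_n-\gamma_j}n/(j+\frac12)$, and for $j>n$ we have $z_n/z_j\le(n+\frac12)/j$. By (6),

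$$|r_n^N|^{-2}\ge e^{2V_n}\prod_{j<n}\Big(\frac{n^2}{(j+\frac12)^2}-1\Big)\prod_{j>n}\Big(1-\frac{(n+\frac12)^2}{j^2}\Big).\tag{8}$$

We compare these products with the identities

$$\prod_{j<n}\Big(\frac{n^2}{j^2}-1\Big)=\frac12\binom{2n}n,\qquad\prod_{j>n}\Big(1-\frac{n^2}{j^2}\Big)=\binom{2n}n^{-1}.$$

In the first product of (8), the factor with $j=n-1$ is at least $1/n$. Replacing $j+\frac12$ by $j+1$ in the other factors gives the lower bound $\frac1{2n^3}\binom{2n}n$. In the second product, the factor with $j=n+1$ is at least $1/(4n)$. Replacing $n+\frac12$ by $n+1$ in the other factors gives the lower bound $\frac1{16n}\binom{2n}n^{-1}$. Hence

$$4^S|r_n^N|\le4^S\cdot6n^2e^{-V_n}\le n^{-2}e^{-W_n}.$$

This proves the bound for $n\ge S$ and shows that $h\in\ell^1$. It also permits passage to the limit in (7).

*The gap.* For $y>0$ we obtain

$$\int_0^\infty\hat h(\xi)e^{-y\xi}\,d\xi=\sum_n\frac{h_{\lambda_n}}{y+\mathrm i\lambda_n}=\frac{\mathrm i\,4^S}{\Pi(\mathrm iy)}.$$

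With $D=3e^{\gamma_\infty}$ we have $z_j\le Dj$, and thus

$$|\Pi(\mathrm iy)|^2\ge y^2\prod_{j\ge1}\Big(1+\frac{y^2}{D^2j^2}\Big)=\frac{Dy}\pi\sinh\frac{\pi y}D.$$

If the constant in the hypothesis is large enough, then $\theta\le\pi/(2D)$ by (6). The Laplace transform above is therefore $O(e^{-\theta y})$ as $y\to\infty$.

Consequently $F(y)=\int_0^\theta\hat h(\xi)e^{y(\theta-\xi)}\,d\xi$ is bounded on the positive real axis. It is an entire function of exponential type, and it is bounded on the closed left half-plane. By the Phragmén–Lindelöf principle $F$ is constant, and $F(y)\to0$ as $y\to-\infty$. Hence $\hat h=0$ on $[0,\theta]$. Since $h$ is real, the same holds on $[-\theta,0]$. □

**Lemma 4.2.** *For every $S\ge2$ we have $E_S(\phi)\le50\,\kappa(\phi)/S$.*

*Proof.* Let $a>0$ with $J(a)<\infty$. Put $\psi(s)=\phi(ae^{-s})/\phi(a)$ and $K=J(a)/\sqrt{\phi(a)}$. Since $\psi(s)\ge e^{-s}$, we have $K\ge1$. Let $u_0=1$ and, for $k\ge1$,

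$$u_k=2^k\sqrt{\psi(4^{k-1})}\le4\int_{2^{k-2}}^{2^{k-1}}\sqrt{\psi(r^2)}\,dr.$$

Then $U:=\sum_ku_k\le5K$. The real numbers $n_k=4^kS/(Uu_k)$ increase to infinity. Define $W_n=0$ for $n<n_0$, and $W_n=4^k$ for $n_k\le n<n_{k+1}$. Then

$$\sum_{n\ge S}\psi(W_n)\le n_0+\sum_{k\ge1}n_k\psi(4^{k-1})=\frac SU\sum_{k\ge0}u_k=S,$$

so $(a,W)$ is admissible in (1). Finally,

$$\sum_{n\ge S}q_nW_n\le\sum_k4^k\frac2{n_k}=\frac{2U^2}S\le\frac{50K^2}S.\qquad\square$$

**Theorem 4.3 (Resolution Limit).** *Assume P1, and let $S\ge2$ and $0<\theta\le\pi$.*

1. *If $\log(\pi/\theta)<c\,\kappa(\phi)/S-1$, then $\phi$ resolves $S$ spikes at bandwidth $\theta$.*
2. *If $\log(\pi/\theta)\ge E_S(\phi)+C$, then there exist $x^\dagger$ with $S$ non-zero entries and $x'\in\ell^2$ such that $A_\theta x'=A_\theta x^\dagger$ and $\mathcal R(x')<\mathcal R(x^\dagger)$.*

*In particular, (2) holds.*

*Proof.* Suppose that $\phi$ does not resolve $S$ spikes. Then there exist $x^\dagger$, supported in a set $\Omega$ of $S$ points, and $x\ne x^\dagger$ with $A_\theta x=A_\theta x^\dagger$ and $\mathcal R(x)\le\mathcal R(x^\dagger)$. Let $h=x-x^\dagger$ and $a=\|h\|_{\ell^\infty}$. By subadditivity,

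$$\sum_{\lambda\notin\Omega}\phi(|h_\lambda|)\le\sum_{\lambda\in\Omega}\big(\phi(|x^\dagger_\lambda|)-\phi(|x_\lambda|)\big)\le\sum_{\lambda\in\Omega}\phi(|h_\lambda|)\le S\phi(a).\tag{9}$$

The function $f=\hat h$ has the form (4), and $m(\pi)=\|f\|_\infty$ by periodicity. Proposition 3.3 yields

$$\kappa(\phi)\phi(a)\le J(a)^2\le2CS\phi(a)\big(1+\log(\pi/\theta)\big).$$

This proves Item 1.

For Item 2, choose an admissible pair $(a,W)$ in (1) with $\sum q_nW_n\le E_S(\phi)+1$. Admissibility forces $W_n\to\infty$. We may therefore sort the $W_n$ in increasing order, and this does not increase the sum.

Take $h$ from Proposition 4.1 and place it on the first coordinate axis of $\mathbb Z^d$. Then $A_\theta h=0$. Let $x^\dagger$ be the restriction of $ah$ to $\lambda_0,\dots,\lambda_{S-1}$, and let $x'=x^\dagger-ah$. Then

$$\mathcal R(x')<\sum_{n\ge S}\phi(ae^{-W_n})\le S\phi(a)\le\mathcal R(x^\dagger).$$

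Together with Lemma 4.2, the two items give (2). □

## 5 Exact Asymptotics

We now show that, under P2, the construction of Section 4 is optimal up to the error in (3). The first step is a variant of Proposition 3.2 for a finite range of indices, with leading constant one.

**Lemma 5.1.** *Let $f$ be as in (4), and assume that $m(T)>2\varepsilon>0$. Let $2\le S\le M$, $L=\log(T/\theta)$ and $\ell=\log(2M/S)$. Then*

$$\sum_{n=S}^Mq_n\log^+\frac\varepsilon{\sigma_n}\le L+C\sqrt{L\ell}+C\ell.$$

*Proof.* Put $v(n)=\log^+(\varepsilon/\sigma_n)$ for $n\ge S$, and $v(S-1)=0$. Let $0<\eta\le1$. Define $n_{-1}=S-1$, $n_0=S$ and

$$n_j=\min\{M,\lfloor(1+\eta)n_{j-1}\rfloor+1\},$$

stopping at the first $k\ge0$ with $n_k=M$. Then $k+1\le C\ell/\eta$. Put $\varepsilon_j=\varepsilon e^{-v(n_j)}$ and $t_k=\theta$. For $j=k,\dots,0$ define

$$t_{j-1}=R_jt_j,\qquad R_j=\frac1{3C_0}\Big(\frac{\varepsilon_{j-1}}{\varepsilon_j}\Big)^{1/(n_j-1)}.$$

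We claim that $m(t_j)\le2\varepsilon_j$ for all $j$. This is clear for $j=k$, and the step from $j$ to $j-1$ is immediate if $R_j\le1$. If $R_j>1$, then $\varepsilon_j<\varepsilon$, so $\varepsilon_j=\sigma_{n_j}$. In this case (5) gives

$$m(t_{j-1})\le3^{1-n_j}\,\frac{\varepsilon_{j-1}}{\varepsilon_j}\cdot3\varepsilon_j+\varepsilon_j\le2\varepsilon_{j-1}.$$

In particular $m(t_{-1})\le2\varepsilon$, and hence $t_{-1}<T$. Taking logarithms, we obtain

$$\sum_{j=0}^k\frac{v(n_j)-v(n_{j-1})}{n_j-1}\le L+\frac{C\ell}\eta.$$

For $n_{j-1}<n\le n_j$ we have $n_j-1\le(1+\eta)(n-1)$. Therefore

$$\sum_{n=S}^Mq_nv(n)\le\sum_{n=S}^M\frac{v(n)-v(n-1)}{n-1}\le(1+\eta)\Big(L+\frac{C\ell}\eta\Big).$$

It remains to choose $\eta=\min\{1,\sqrt{\ell/L}\}$. □

For the rest of this section, let $B=\lceil2+1/(pS)\rceil$ and $M=SB^2$.

**Lemma 5.2.** *Assume P1 and P2, and let $S\ge2$. Let $f$ be as in (4) with $|c_{S+1}|\ge|c_{S+2}|\ge\dots$. Suppose that $a>0$ satisfies*

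$$\sum_{j>S}\phi(\min\{|c_j|,a\})\le(1+2p)S\phi(a).$$

*Then*

$$E_S(\phi)\le\sum_{n=S}^Mq_n\log^+\frac a{\sigma_n}+C\log B.$$

*Proof.* For $S\le n\le M$ define $t_n\in(0,a]$ by

$$\phi(t_n)=\min\big\{\phi(a),\ \phi(|c_{n+1}|)+B^{-3}\phi(a)\big\}.$$

If $t_n<a$, then $|c_j|\le t_n$ for all $j>n$, and thus $\sigma_n\le3S\phi(a)\,t_n/\phi(t_n)\le3SB^3t_n$. In either case,

$$\log(a/t_n)\le\log^+(a/\sigma_n)+\log(3SB^3).\tag{10}$$

For $n>M$ put $t_n=a(M^2q_n/B^3)^{1/p}\le a$. Condition P2 says that $\phi(st)\le s^p\phi(t)$ for $0<s\le1$. Hence

$$\sum_{n\ge S}\phi(t_n)\le(1+2p+2/B)\,S\phi(a).$$

A second application of P2 shows that $W_n:=\log(a/t_n)+2+2/(pB)$ is admissible in (1).

We now estimate $\sum q_nW_n$. Since $1/(pB)\le S$, the term $2+2/(pB)$ contributes at most $(2+2S)/(S-1)\le6$. The last term in (10) contributes at most $C\log B$. Finally,

$$\sum_{n>M}q_n\log\frac a{t_n}\le\frac1p\sum_{n>M}q_n\Big(3\log B+2\log\frac nM\Big)\le\frac{C\log B}{pM}\le C.\qquad\square$$

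**Theorem 5.3 (Exact Asymptotics).** *Assume P1 and P2, and let $S\ge2$. Then $E:=E_S(\phi)$ is finite and*

$$E-C\sqrt{E\log B}-C\log B\le\log\operatorname{SRF}_S(\phi)\le E+C.$$

*Proof.* Condition P2 gives $\kappa(\phi)\le\pi/(2p)$, so $E$ is finite by Lemma 4.2. The upper bound is contained in Theorem 4.3.

Suppose that $\phi$ does not resolve $S$ spikes at bandwidth $\theta$, and let $L=\log(\pi/\theta)$. Take $h$, $a$ and $\Omega$ as in (9). In the series $f=\hat h$, list the terms from $\Omega$ first and the others by decreasing modulus. Then Lemma 5.2 applies. Since $m(\pi)\ge a$, Lemma 5.1 applies with $T=\pi$ and $\varepsilon=a/4$. Together they give

$$E\le L+C\sqrt{L\log B}+C\log B.$$

Thus either $L\ge E$, or $L$ may be replaced by $E$ under the square root. In both cases $L$ is at least the asserted lower bound. □

Next we remove the grid, both from the unknown and from its competitors. For a finite atomic measure $\mu=\sum_jb_j\delta_{y_j}$ on $\mathbb R^d$, with distinct $y_j$ and complex $b_j$, we write $\mathcal R(\mu)=\sum_j\phi(|b_j|)$.

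**Theorem 5.4 (Recovery off the Grid).** *Let $\phi(t)=t^p$ with $0<p\le1/2$, and let $S\ge2$ and $E=\tau_S/p$. Assume that $0<\theta\le\pi$ and*

$$\log\frac\pi\theta<E-C\sqrt{E\log B}-Cd\log(SB).\tag{11}$$

*Let $\mu^\dagger=\sum_{k=1}^Sa_k\delta_{x_k}$, where $\|x_k-x_l\|_\infty\ge1$ for $k\ne l$. Then $\mu^\dagger$ is the unique minimiser of $\mathcal R$ among all finite atomic measures $\mu$ with $\hat\mu=\hat\mu^\dagger$ on $Q_\theta$. If instead $\log(\pi/\theta)\ge E+C$, this conclusion fails for some such $\mu^\dagger$.*

*Proof.* The last statement follows from Theorem 4.3. For the first, suppose that $\mu=\sum_jb_j\delta_{y_j}\ne\mu^\dagger$ has the same data and that $\mathcal R(\mu)\le\mathcal R(\mu^\dagger)$. Let $\nu=\mu-\mu^\dagger$. Then $f=\hat\nu$ has the form (4). We list the $S$ terms of $-\mu^\dagger$ first and those of $\mu$ by decreasing modulus.

Put $X=4(M+2)$. Let $\chi$ be the convolution of the indicator function of $[-\frac14,\frac14]$ with $M+1$ copies of the uniform probability density on $[-1/X,1/X]$. Then $0\le\chi\le1$, $\chi(0)=1$, $\operatorname{supp}\chi\subset(-\frac12,\frac12)$, and

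$$|\hat\chi(\omega)|\le\tfrac12\min\{1,X/|\omega|\}^{M+1}.$$

Let $\chi_k$ be the $d$-fold tensor product of $\chi$, centred at $x_k$. These functions have disjoint supports. Define $a=\max_k|\int\chi_k\,d\nu|$.

We first verify the hypothesis of Lemma 5.2. Let $b>0$ with $b\ge a$. Write $t^p=\phi_1(t)+\phi_2(t)$, where

$$\phi_1(t)=\min\{t,b\}^p-pb^{p-1}\min\{t,b\}.$$

Then $(1-p)\min\{t,b\}^p\le\phi_1(t)\le(1-p)b^p$. The function $\phi_2$ is concave and increasing, with $\phi_2(0)=0$ and $\phi_2(b)=pb^p$. Since $|a_k|\le b+\sum_j\chi_k(y_j)|b_j|$, subadditivity gives

$$\sum_k\phi_2(|a_k|)\le Spb^p+\sum_j\phi_2(|b_j|).$$

Combining this with $\mathcal R(\mu)\le\mathcal R(\mu^\dagger)$, we find $\sum_j\phi_1(|b_j|)\le Sb^p$. Hence

$$\sum_j\min\{|b_j|,b\}^p\le(1+2p)Sb^p.\tag{12}$$

If $a=0$, letting $b\to0$ shows that $\mu$ has finitely many atoms, which is impossible by (4). Thus $a>0$, and (12) with $b=a$ is the required hypothesis.

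Now let $T=C_0X$. By (5), for all $\xi\in\mathbb R^d$,

$$|P_M(\xi)|\le\big(m(T)+\sigma_M\big)\prod_{l=1}^d\max\{1,|\xi_l|/X\}^{M-1}.$$

Fourier inversion and the bound for $\hat\chi$ yield

$$a\le X^d\big(m(T)+\sigma_M\big)+\sigma_M.$$

Put $\varepsilon=a/(5X^d)$. If $\sigma_M\le\varepsilon$, it follows that $m(T)>2\varepsilon$, and Lemma 5.1 applies. If $\sigma_M>\varepsilon$, the sum in that lemma is zero. In both cases Lemma 5.2 gives

$$E\le L+C\sqrt{L\log B}+Cd\log(SB),\qquad L:=\log(T/\theta).$$

Since $L\le\log(\pi/\theta)+C\log(SB)$, this contradicts (11) if the constant there is large enough. □

## 6 Linear Convergence

We return to the Tikhonov functional. For a bounded linear operator $A$ from $\ell^2$ to a Hilbert space and $x^\dagger\in\ell^2$, let

$$H(\alpha,\delta):=\sup\Big\{\|x-x^\dagger\|_{\ell^2}:\ x\in\arg\min\mathcal T_\alpha(\cdot,y^\delta),\ \|y^\delta-Ax^\dagger\|\le\delta\Big\}.$$

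We speak of *linear convergence* if $H(\delta,\delta)=O(\delta)$ as $\delta\to0$.

Condition P1 implies the conditions C1–C3 of [10] with constant weights, and $\phi'(0+)=\infty$ then implies C4. We may therefore use the following results from [10, Props. 4.1 and 4.3, Thm. 5.1].

- The functional $\mathcal T_\alpha(\cdot,y)$ has a minimiser for every $\alpha>0$ and every $y$.
- If $\mathcal R(x^\dagger)<\infty$ and $x^\dagger$ is the unique $\mathcal R$-minimising solution of $Ax=Ax^\dagger$, then $H(\alpha,\delta)\to0$ as $\alpha\to0$ and $\delta^2/\alpha\to0$.
- If in addition $\phi'(0+)=\infty$, the support $\Omega$ of $x^\dagger$ is finite, and $A$ is injective on $\ell^2(\Omega)$, then the convergence is linear.

**Corollary 6.1.** *Assume P1, and let $A=A_\theta$ and $S\ge2$.*

1. *If $\phi'(0+)=\infty$ and $\pi/\theta<\operatorname{SRF}_S(\phi)$, then the convergence is linear for every $x^\dagger$ with at most $S$ non-zero entries.*
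2. *If $\log(\pi/\theta)\ge E_S(\phi)+C$, then $\inf_{\alpha>0}H(\alpha,0)>0$ for some $x^\dagger$ with $S$ non-zero entries.*

*Proof.* A trigonometric polynomial that vanishes on an open set is zero. Thus $A_\theta$ is injective on finitely supported sequences, and Item 1 follows.

For Item 2, take $x^\dagger$ and $x'$ from Theorem 4.3. Every minimiser $x$ of $\mathcal T_\alpha(\cdot,Ax^\dagger)$ satisfies $\mathcal R(x)\le\mathcal R(x')$. By Fatou's lemma this sublevel set is closed, and it does not contain $x^\dagger$. □

**Theorem 6.2 (Universal Deconvolution).** *Assume P1, and consider all operators $Ax=k*x$ with $k\in\ell^1(\mathbb Z^d)\setminus\{0\}$. The following are equivalent:*

1. *Condition P3 holds.*
2. *For every such $A$, every $x^\dagger$ with $\mathcal R(x^\dagger)<\infty$ is the unique $\mathcal R$-minimising solution of $Ax=Ax^\dagger$.*
3. *For every such $A$ and every finitely supported $x^\dagger$, the convergence is linear.*
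4. *For every such $A$ and every $x^\dagger$ with two non-zero entries, $H(\alpha,0)\to0$ as $\alpha\to0$.*

*Proof.* Assume P3. Let $Ax=Ax^\dagger$ with $\mathcal R(x)$ and $\mathcal R(x^\dagger)$ finite, and put $h=x-x^\dagger$. Then $\mathcal R(h)<\infty$ by subadditivity. The continuous function $\hat k$ has no zero on some cube $\xi_0+Q_\theta$, so $\hat h(\xi_0+\cdot)$ vanishes on $Q_\theta$. Since $J(a)=\infty$ for all $a>0$, Proposition 3.3 forces $h=0$. This proves Item 2, and also the injectivity of $A$ on finitely supported sequences. By Example 2.2 we have $\phi'(0+)=\infty$, and Item 3 follows.

Each of Items 2 and 3 implies Item 4.

Finally, assume that P3 fails. Then $E_2(\phi)<\infty$ by Lemma 4.2. For small $\theta$, Theorem 4.3 provides $x^\dagger$ with two non-zero entries and $x'$ with $A_\theta x'=A_\theta x^\dagger$ and $\mathcal R(x')<\mathcal R(x^\dagger)$. Define $k$ by $\hat k(\xi)=\prod_l\max\{0,\theta-|\xi_l|\}$ on $Q_\pi$. This kernel is real, summable and non-zero, and $k*x'=k*x^\dagger$. The argument of Corollary 6.1 shows that Item 4 fails. □

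**Remark 6.3.** Proposition 3.3 allows arbitrary real frequencies. Under P3, an atomic measure $\mu$ on $\mathbb R^d$ with $\mathcal R(\mu)<\infty$ is therefore determined, among all such measures, by its Fourier transform on any non-empty open set. No separation of the atoms is needed. ■

**Remark 6.4.** The constants in the linear rates depend on $\phi$, $A$ and $x^\dagger$. For fixed $S$ and small $\theta$, no reconstruction method avoids a worst-case noise amplification of order at least $(\pi/\theta)^{2S-1}$; see [5, 6]. ■

## 7 Summary

We have determined the resolution that a separable concave penalty attains from low-pass Fourier data. Under P1, the logarithm of the resolution limit for $S$ spikes is comparable to $\kappa(\phi)/S$, up to an additive constant. Under P2, it equals the value of the variational problem (1) up to the error in (3). For $\ell^p$ regularisation this gives the threshold $\log(\pi/\theta)\sim\tau_S/p$ as $pS\to0$. For fixed $S$ and $d$ the same threshold holds off the grid, for spikes at mutual distance at least one.

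Condition P3 extends the scale of growth conditions in [10]. There, quadratic growth at zero gives well-posedness, linear growth gives sparse minimisers, and an infinite slope gives a linear rate once uniqueness and injectivity on the support are known. Among the penalties satisfying P1, condition P3 characterises those for which both remaining assumptions hold for all sparse solutions and all non-zero summable kernels.

Our results concern global minimisers and data on a full frequency band. They do not provide an algorithm, and without P2 they leave the exact constant in (2) open.

## References

[1] K. Bredies and D. A. Lorenz. Regularization with non-convex separable constraints. *Inverse Probl.*, 25(8):085011, 2009.

[2] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 67(6):906–956, 2014.

[3] M. Çetin and W. C. Karl. Feature-enhanced synthetic aperture radar image formation based on nonquadratic regularization. *IEEE Trans. Image Process.*, 10(4):623–631, 2001.

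[4] L. de Branges. *Hilbert Spaces of Entire Functions*. Prentice-Hall, Englewood Cliffs, 1968.

[5] L. Demanet and N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385, 2015.

[6] D. L. Donoho. Superresolution via sparsity constraints. *SIAM J. Math. Anal.*, 23(5):1309–1331, 1992.

[7] J. Flemming and D. Gerth. Injectivity and weak\*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. *J. Inverse Ill-Posed Probl.*, 26(1):85–94, 2018.

[8] S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Appl. Comput. Harmon. Anal.*, 26(3):395–407, 2009.

[9] I. F. Gorodnitsky and B. D. Rao. Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm. *IEEE Trans. Signal Process.*, 45(3):600–616, 1997.

[10] M. Grasmair. Non-convex sparse regularisation. *J. Math. Anal. Appl.*, 365(1):19–28, 2010. Results are numbered as in NRN Report No. 86, Industrial Geometry, 2009.

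[11] R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *Appl. Comput. Harmon. Anal.*, 22(3):335–355, 2007.

[12] P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, Cambridge, 1988.

[13] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, Providence, revised edition, 1980.

[14] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 5(4):663–717, 1994.

[15] R. V. Sibilev. A uniqueness theorem for Wolff–Denjoy series. *St. Petersburg Math. J.*, 7(1):145–168, 1996.
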